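# Self-Distillation for Gaussian Process Classification Is a Mean Curvature Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what repeated data-centric self-distillation does to a Gaussian process classifier. For a squared exponential kernel with a short length-scale $\varepsilon$, we prove that the decision boundary starts at the Bayes boundary and, over order $\varepsilon^{-2}$ steps, follows a density-weighted mean curvature flow for as long as that flow is smooth. The implicit regularizer is therefore a weighted area of the boundary, and the labels enter only through the initial condition. The result holds with the same random inputs reused at every step, and it comes with a polynomial rate. It covers hard targets and, after a fixed number of warm-up steps, mixed and soft targets. Purely soft targets undergo a phase transition. The Bernoulli likelihood always collapses to the zero function, while the continuous Bernoulli likelihood sustains the flow once the effective prior strength exceeds $6$. Refitting does not preserve order, so the usual comparison arguments are unavailable. We replace them with a Hardy-type inequality for the Gaussian kernel and a multiscale linearization.

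## 1 Introduction and Problem Setting

In this paper, we study a Gaussian process (GP) classifier that is refitted many times to its own predictions. Borup and Andersen (2023) introduced this procedure as *data-centric self-distillation*. For regression it is a linear filter, which progressively removes the eigenfunctions of the kernel with small eigenvalues (Mobahi et al., 2020). For classification each step solves a nonlinear system, and no corresponding description has been available. We give one, and it is geometric.

**Collapse or persistence.** Predicted probabilities are not binary, so Borup and Andersen proposed the continuous Bernoulli likelihood for the student. They observed more extreme predictions and conjectured that this likelihood lacks a regularizing effect that the ordinary one has. We find a sharp form of this distinction. With soft targets, the ordinary likelihood always drives the model to zero. The continuous Bernoulli likelihood does so from every starting point exactly when the largest eigenvalue of the kernel matrix is at most $6$.

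**Motion of the decision boundary.** Our main result concerns a model that persists. Its latent function forms a thin transition layer around the decision boundary. At each step the layer moves by about $\varepsilon^2\mathbf V$, where
$$\mathbf V=D\,\mathbf H-E\,(\nabla\log\rho)^\perp .$$
Here $\mathbf H$ is the mean curvature vector, $\rho$ is the input density, and $\perp$ denotes the normal component. The coefficients $D$ and $E$ are given by a one-dimensional problem. The first term straightens the boundary. For hard or soft targets, the second moves it towards low density.

**Scope.** We keep the hyperparameters fixed across steps, and we scale the prior variance so that the kernel matrix has bounded norm. We make no claim beyond the first singularity of the flow. Targets that are not hard require either a warm-up or an initial model close to a transition layer.

Our **contributions** are:

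- We locate the collapse threshold, and we prove that the flat transition layer is unique and stable for every admissible choice of parameters.
- We prove that the decision boundaries of the distilled classifiers converge to the flow above, uniformly over order $\varepsilon^{-2}$ steps.
- We identify the functional that distillation decreases and the limiting risk of every student. Examples show that distillation can erode a perfectly learned class, and that it can repair a teacher barely better than chance.

Section 2 gives the setting. Sections 3 and 4 treat flat and curved boundaries, and Section 5 discusses earlier work. Supporting estimates and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Gaussian Process classification

Let $\sigma$ be the logistic function and $s=\sigma-\frac12$. The Bernoulli distribution and the continuous Bernoulli distribution (Loaiza-Ganem and Cunningham, 2019) with parameter $\sigma(u)$ are exponential families in $u$. Their means are $\frac12+a(u)$, where
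$$a(u)=s(u)\quad\text{(Bernoulli)},\qquad a(u)=\tfrac12\coth\tfrac u2-\tfrac1u\quad\text{(continuous Bernoulli)}.$$
In both cases $a$ is smooth and odd, $|a|<\frac12$, and $0<a'\le\frac14$.

Given a prior $\mathcal{GP}(0,k_\varepsilon)$, inputs $x_1,\dots,x_N$ and targets $\pi_i\in[0,1]$, the mean of the Laplace approximation (Rasmussen and Williams, 2006) is the unique solution of
$$f(x)=\sum_{i=1}^Nk_\varepsilon(x,x_i)\big(\pi_i-\tfrac12-a(f(x_i))\big).\tag{1}$$
We write $\mathbf K$ for the kernel matrix, which is almost surely invertible in our setting.

### 2.2 Data-centric self-distillation

The teacher $f_0$ solves (1) with the observed labels $Y_i$ and the Bernoulli likelihood. The student $f_{t+1}$ solves (1), with either likelihood, for the targets
$$\pi_i=\tfrac12+S(f_t(x_i)),\qquad S(u)=\tfrac\theta2\operatorname{sign}u+(1-\theta)s(u).\tag{2}$$
Thus $\theta=0$ gives soft targets and $\theta=1$ gives hard targets. Borup and Andersen consider both.

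For $u>0$ put $g(u)=S(u)-a(u)$ and $v(u)=g(u)/u$. For the Bernoulli likelihood, $g(u)=\theta/(1+e^u)$. For the continuous Bernoulli likelihood, $g=\theta g_1+(1-\theta)g_0$, with
$$g_1(u)=\frac1u-\frac1{e^u-1},\qquad g_0(u)=\frac1u-\frac1{\sinh u}.$$
The function $g_1=\frac12-a$ is positive and decreasing. Euler's product for $\sinh$ gives $u/\sinh u=\mathbb E e^{-u^2Z}$, where $Z$ is a sum of independent exponential variables with means $(\pi j)^{-2}$, $j\ge1$. Hence
$$g_0(u)/u=\int_0^\infty e^{-u^2r}\,\mathbb P(Z>r)\,dr,\qquad \mathbb EZ=\tfrac16.\tag{3}$$
So, unless $g\equiv0$, we have $0<g\le\frac12$, $v'<0$ and $v(\infty)=0$.

We call $(b,\theta)$ *admissible* if $b>0$ and $b\,v(0+)>1$. This means that either $\theta>0$, or $\theta=0$ with the continuous Bernoulli likelihood and $b>6$. There is then a unique $u_*=u_*(b)>0$ with $b\,g(u_*)=u_*$, and it satisfies $b\,g'(u_*)<1$.

### 2.3 The large-sample regime

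The pairs $(x_i,Y_i)$ are i.i.d. The inputs have a smooth positive density $\rho$ on the torus $\mathbb R^d/\mathbb Z^d$, with $d\ge2$. The function $p(x)=\mathbb P(Y=1\mid x)$ is smooth, and $\nabla p\ne0$ on the nonempty Bayes boundary $\Gamma_0=\{p=\frac12\}$. The kernel is
$$k_\varepsilon(x,x')=\sigma_f^2\sum_{j\in\mathbb Z^d}e^{-|x-x'+j|^2/(2\varepsilon^2)}.$$
For fixed $\beta,\nu>0$ we let $N\to\infty$ with
$$\varepsilon\to0,\qquad N\varepsilon^{d+2+\nu}\ge1,\qquad(2\pi)^{d/2}N\varepsilon^d\sigma_f^2=\beta.\tag{4}$$
This is the regime of fixed regularization and vanishing bandwidth studied by Vert and Vert (2006). We set $\gamma=\min(1/5,\nu/4)$.

In units where $\varepsilon=1$, the kernel becomes the standard Gaussian density $k$. We write $K$ for convolution with $k$, in any dimension. For a bounded weight $b\ge0$, the population version of one step sends $f$ to the bounded solution of
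$$\mathcal T_bf=K\big[b\,\big(S(f)-a(\mathcal T_bf)\big)\big].\tag{5}$$
In these units we use the norm $\|\varphi\|=\|\varphi\|_\infty+\|\nabla\varphi\|_\infty$ on Lipschitz functions.

## 3 Self-Distillation for Flat Decision Boundaries

### 3.1 Collapse

We first determine when no decision boundary can be sustained. The following holds for every $N$.

**Proposition 3.1.** *Let $\theta=0$. With the Bernoulli likelihood, $f_t\to0$ from every initial vector $(f_0(x_i))_i$. With the continuous Bernoulli likelihood, this holds if and only if $\lambda_{\max}(\mathbf K)\le6$.* (Proof in appendix.)

Under (4) the row sums of $\mathbf K$ are $\beta\rho(x_i)+o(1)$, by Lemma A.3. Soft targets therefore lead to collapse when $\beta\max\rho<6$.

### 3.2 Fronts and their stability

Let $(b,\theta)$ be admissible. A *front* is a bounded odd function $U$ on $\mathbb R$ such that $U(z)\ge c\min(z,1)$ for $z>0$ and some $c>0$, and
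$$U=K(b\alpha),\qquad\alpha=S(U)-a(U)=\operatorname{sign}(z)\,g(|U|).\tag{6}$$
Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. A front is a fixed point of $\mathcal T_b$ whose decision boundary is the plane $z=0$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R$. The next inequality is the source of stability.

**Lemma 3.2.** *If $U$ is a front and $\varphi\in\mathcal H$ satisfies $\varphi(0)=0$, then*
$$b\int v(|U|)\,\varphi^2\,dz\le\|\varphi\|_{\mathcal H}^2.$$
(Proof in appendix.)

**Proposition 3.3.** *Every admissible $(b,\theta)$ has exactly one front $U=U_b$. It depends smoothly on $(b,\theta)$ in the norm $\|\cdot\|$. As $z\to\pm\infty$, both $U\mp u_*$ and the derivatives of $U$ decay exponentially.* (Proof in appendix.)

Define
$$d\mu=\frac{\theta}{U'(0)}\,\delta_0+(1-\theta)s'(U)\,dz,\qquad M=\int U'^2\,d\mu,\qquad\ell(\varphi)=\frac1M\int\varphi\,U'\,d\mu .$$
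The coefficients of the flow are
$$D(b)=\frac12-\frac1{2M}\int a'(U)\,U'^2\,dz,\qquad E(b)=\frac1M\int z\,\alpha\,U'\,dz.\tag{7}$$

**Proposition 3.4.** *We have $0<D<\frac12$. For hard targets and for soft targets, $E>0$.* (Proof in appendix.)

The derivative of $\mathcal T_b$ at the front is
$$L\varphi=b\,G(\varphi\mu),\qquad G=\big(I+K\,b\,a'(U)\big)^{-1}K,$$
where $\mu$ acts in the variable $z$ (Lemma A.2). Under repeated steps, every small perturbation turns into a slowly varying shift of the front.

**Proposition 3.5.** *For every bounded continuous $\varphi$ on $\mathbb R^d$ and every $m\ge1$, there is a function $\Psi(y)$ with*
$$\|L^m\varphi-\Psi U'\|\le Cm^{-1/2}\|\varphi\|_\infty,\qquad\|\Psi\|_\infty+\sqrt m\,\|\nabla\Psi\|_\infty\le C\sup_y|\ell(\varphi(y,\cdot))|.$$
*The constant is uniform over compact sets of admissible parameters.* (Proof in appendix.)

## 4 Self-Distillation for Curved Decision Boundaries

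### 4.1 The limiting flow

Let $\Gamma_\tau=\partial\Omega_\tau$ start from $\Omega_0=\{p>\frac12\}$ and move with velocity
$$\mathbf V=D(\beta\rho)\,\mathbf H-E(\beta\rho)\,(\nabla\log\rho)^\perp.\tag{8}$$
We take the mean curvature to be the sum of the principal curvatures. Since $D>0$, the equation is parabolic and has a smooth solution for a positive time.

A *warm-up of length $J$* computes $f_t$ with $\theta_t=\max(\theta,1-(t-1)/J)$ in place of $\theta$. For hard targets it changes nothing. We can now state the main result.

**Theorem 4.1.** *Assume (4), and let $(\beta\rho(x),\theta)$ be admissible for every $x$. Suppose that (8) has a smooth embedded solution on $[0,T]$. Use a warm-up of sufficiently large length $J$, independent of $N$. Then, with probability tending to one, the following hold simultaneously for all $0\le t\le T/\varepsilon^2$.*

1. *The Hausdorff distance between $\{f_t=0\}$ and $\Gamma_{\varepsilon^2t}$ is at most $C\varepsilon^{\gamma/3}$.*
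2. *At greater distance from $\Gamma_{\varepsilon^2t}$, the function $f_t$ is positive in $\Omega_{\varepsilon^2t}$ and negative outside it.*

*Moreover, $|f_{\lfloor\tau/\varepsilon^2\rfloor}(x)|\to u_*(\beta\rho(x))$ in probability for $0<\tau\le T$ and $x\notin\Gamma_\tau$. The same conclusions hold if $\sigma(f_t(x_i))$ in the targets is replaced by the average of $\sigma$ under the Laplace posterior.* (Proof in appendix.)

The proof also shows that no warm-up is needed if the initial model has the form (1) and lies within a small fixed $\|\cdot\|$-distance of the front placed along $\Gamma_0$.

In the limit, the confidence of the student is a function of the input density alone. The theorem also identifies the regularizer and the risk.

**Corollary 4.2.** *Let $W>0$ solve $W'/W=E/(bD)$. The limiting boundary is a gradient flow of weighted area:*
$$\frac d{d\tau}\int_{\Gamma_\tau}W(\beta\rho)=-\int_{\Gamma_\tau}\frac{W(\beta\rho)}{D(\beta\rho)}\,|\mathbf V|^2 .$$
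*The excess classification risk of $f_{\lfloor\tau/\varepsilon^2\rfloor}$ converges in probability to*
$$\int_{\Omega_\tau\triangle\Omega_0}|2p-1|\,\rho=\tau^2\int_{\Gamma_0}\rho\,|\nabla p|\,|\mathbf V|^2+O(\tau^3).$$
(Proof in appendix.)

Thus $o(\varepsilon^{-2})$ steps preserve Bayes consistency. A small positive multiple of $\varepsilon^{-2}$ steps destroys it, unless the Bayes boundary is stationary for (8).

### 4.2 Illustrative examples

**An island is eroded.** Let $d=2$ and $\rho\equiv1$, and let $\Omega_0$ be a smooth topological disc. Then (8) is curve shortening, which stays smooth until the enclosed area vanishes (Gage and Hamilton, 1986; Grayson, 1987). The area decreases at rate $2\pi D(\beta)$. For any $q<1$, the students therefore lose the fraction $q$ of the island after about
$$\frac{q\,|\Omega_0|}{2\pi D(\beta)\,\varepsilon^2}$$
steps. This count depends neither on the shape of the island nor on how clean its labels are.

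**A poor teacher is repaired.** Write $x^1$ for the first coordinate, and let $\rho=1-\frac12\cos4\pi x^1$. Suppose that the clean class is $\{0<x^1<\frac12\}$, but that the training labels follow
$$p=\tfrac12+\tfrac14\sin2\pi(x^1-z_0),\qquad0<z_0<\tfrac14.$$
Use hard targets, or soft targets with the continuous Bernoulli likelihood and $\beta>12$. The boundary consists of the planes $x^1=z(\tau)$ and $x^1=\frac12+z(\tau)$, where $\dot z=-E\rho'/\rho$. Hence $z(\tau)\to0$ exponentially. The limiting error against the clean class is $2\int_0^{z(\tau)}\rho$. For the teacher it can be arbitrarily close to $\frac12$, and for late students it is arbitrarily small.

## 5 Related Works

**Knowledge distillation.** Distillation was popularized by Hinton et al. (2015). Its repeated form is best understood for regression (Mobahi et al., 2020; Borup and Andersen, 2021), where recent work establishes optimality among spectral estimators (Lecoiu et al., 2026) and a trade-off between denoising and forgetting (Wu et al., 2026). For classification, gains from self-training are known for linear models on mixtures (Frei et al., 2022; Takahashi, 2022; Das et al., 2024) and under expansion assumptions (Wei et al., 2021). A preference for boundaries in regions of low density is a classical design principle (Chapelle and Zien, 2005). We are not aware of an earlier derivation of an evolution law for the boundary of a self-distilled nonparametric classifier.

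**Threshold dynamics.** Setting $a=0$ and $\theta=1$ in (5) gives the scheme of Merriman et al. (1992), which suggested our result. Its convergence to mean curvature flow was proved by Evans (1993) and by Barles and Georgelin (1995). Laux and Lelmi (2022) and Ullrich and Laux (2024) treat related schemes on random points, and Bungert et al. (2024) obtain a weighted flow from a variant of adversarial training. These proofs use exact or approximate preservation of order, which also lets them pass through singularities. Without it, Fuchs and Laux (2022) prove consistency of one step for sign-changing kernels, and Laux and Otto (2016) prove convergence conditional on convergence of the energies.

Refitting a GP does not preserve order. At a constant state, the response to a change of targets has Fourier symbol proportional to $(e^{|\omega|^2/2}+c)^{-1}$ with $c>0$. Along a coordinate axis this symbol has complex poles but no imaginary ones, which is impossible for a nonnegative kernel.

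**Front stability.** Deriving interface motion from the linear stability of a front is a known strategy. It was used by de Mottoni and Schatzman (1995) for the Allen–Cahn equation and by De Masi et al. (1994) for a nonlocal equation. The diffusive relaxation in Proposition 3.5 parallels Kapitula (1997). In the first two works the front is monotone, and stability follows from the positivity of $U'$. Lemma 3.2 requires no monotonicity of $U$ or $g$.

## 6 Conclusion

Repeated self-distillation of a GP classifier with a short length-scale is a gradient flow for a weighted area of its decision boundary. This explains how many steps are harmless, what is lost afterwards, and when the student corrects the teacher. Open questions include the behavior at singularities, the removal of the warm-up, and the regime $\beta\to\infty$.

## Appendix A: Additional details on the distillation map and the flow

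In the appendices, lengths are measured in units of $\varepsilon$, and functions on the torus are extended periodically to $\mathbb R^d$. We put
$$B(x)=\beta\rho(\varepsilon x),\qquad\Gamma^\varepsilon_t=\varepsilon^{-1}\Gamma_{\varepsilon^2t}.$$
The surfaces $\Gamma_t^\varepsilon$ solve (8) with $B$ in place of $\beta\rho$. Constants are uniform over compact sets of admissible parameters. A kernel is *localized* if it is bounded by $Ce^{-c|x-x'|}$.

### A.1 Locality and linearization

The first lemma is the argument of Combes and Thomas (1973).

**Lemma A.1.** *(a) Let the measure $\mathfrak m$ have uniformly bounded mass on unit cubes, and let $P$ have a localized kernel with respect to $\mathfrak m$. If $I-P$ is invertible on $L^2(\mathfrak m)$, then $(I-P)^{-1}-I$ has a localized kernel. In particular, $I-P$ is invertible on bounded functions.*

*(b) If $V$ is a bounded function with $\sup V<1$, then (a) applies to $P=KV$. The kernel of $G_V=(I-KV)^{-1}K$ is symmetric, and it and its derivatives are localized.*

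*Proof.* (a) Let $\phi$ be bounded with Lipschitz constant $c'$. By Schur's test, conjugation by $e^\phi$ changes $P$ by $O(c')$ in operator norm. For small $c'$ the conjugated inverse is therefore uniformly bounded. Taking a truncated distance function for $\phi$ gives
$$\|1_Q(I-P)^{-1}1_{Q'}\|_{L^2\to L^2}\le Ce^{-c'\operatorname{dist}(Q,Q')}$$
for unit cubes $Q,Q'$. Now use $(I-P)^{-1}-I=P+P(I-P)^{-1}P$.

(b) Since $0\le K\le I$, the operator $I-K^{1/2}VK^{1/2}$ is coercive, so $I-KV$ is invertible on $L^2$. The formula $G_V=K^{1/2}(I-K^{1/2}VK^{1/2})^{-1}K^{1/2}$ shows symmetry. The derivative bounds follow from $G_V=K+KVK+KVG_VVK$. ∎

**Lemma A.2.** *(a) Equation (5) has a unique bounded solution. The difference $w=\mathcal T_bf-\mathcal T_{\tilde b}\tilde f$ satisfies*
$$|w(x)|+|\nabla w(x)|\le C\int e^{-c|x-x'|}\big(|S(f)-S(\tilde f)|+|b-\tilde b|\big)(x')\,dx'.$$
*(b) Let $b$ be constant, with front $U$. If $\zeta=\|\varphi\|+\|\tilde b-b\|_\infty$ is small, then*
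$$\big\|\mathcal T_{\tilde b}(U+\varphi)-U-L\varphi-G\big((\tilde b-b)\alpha\big)\big\|\le C\zeta^2.$$

*Proof.* (a) The right side of (5) is bounded, with bounded gradient, so the Schauder–Tychonoff theorem gives existence. With $\bar a\in[0,\frac14]$ a difference quotient of $a$,
$$w+K(b\bar aw)=K\big[b(S(f)-S(\tilde f))+(b-\tilde b)(S(\tilde f)-a(\mathcal T_{\tilde b}\tilde f))\big].$$
Lemma A.1(b) gives the estimate, and with it uniqueness.

(b) For each $y$, the function $U+\varphi(y,\cdot)$ has a single zero, located at $-\varphi(y,0)/U'(0)+O(\zeta^2)$. Hence, in the norm $\|\cdot\|$,
$$K[S(U+\varphi)-S(U)]=K(\varphi\mu)+O(\zeta^2).$$
Also, $|S(U+\varphi)-S(U)|$ has integral $O(\zeta)$ over each unit cube. By (a), $w=\mathcal T_{\tilde b}(U+\varphi)-U$ is $O(\zeta)$. Expanding $a$ in (5) gives
$$w+K(ba'(U)w)=K\big[b\varphi\mu+(\tilde b-b)\alpha\big]+O(\zeta^2).$$
The inverse of the operator on the left is $I-Gba'(U)$, which is bounded for $\|\cdot\|$. ∎

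### A.2 Sampling error

The same inputs are used at every step, so we need a bound that is uniform over all fitted models.

**Lemma A.3.** *With probability tending to one, the following hold.*

*(a) The row sums of $\mathbf K$ are $\beta\rho(x_i)+o(1)$, uniformly in $i$.*

*(b) For every model $f$ of the form (1) and every $\theta$, its student $f_+$ satisfies*
$$\|f_+-\mathcal T_Bf\|\le C\varepsilon^{1+\gamma}+C\sup_Q\big|\{x\in Q:|f(x)|\le2\varepsilon^2\}\big|,$$
*where $Q$ ranges over unit cubes. This also holds for posterior-averaged targets.*

*(c) At distance more than $C\varepsilon^\gamma$ from $\Gamma_0^\varepsilon$, the teacher has the sign of $p-\frac12$, and $|f_0|>2\varepsilon^2$.*

*Proof.* Let $\hat B=\beta(N\varepsilon^d)^{-1}\sum_i\delta_{x_i/\varepsilon}$, extended periodically. Its mean is $B\,dx$. Tile the rescaled torus with $O(\varepsilon^{-d})$ cubes $Q$ of side between $1$ and $2$. For a fixed bounded function $u$, Bernstein's inequality and (4) give
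$$\mathbb P\Big(\Big|\int_Qu\,d(\hat B-B)\Big|>\varepsilon^{1+\gamma}\Big)\le2e^{-cN\varepsilon^{d+2+2\gamma}}\le2e^{-c\varepsilon^{-\nu/2}}.\tag{9}$$
The same bound holds for $\int_Qu\,(Y-p)\,d\hat B$. In particular, we may assume that $\hat B(Q)\le C$ for all $Q$. Every model (1) then has uniformly bounded derivatives of each order.

Fix an integer $r>4d/\nu$. A ball $\mathcal F$ in $C^r(Q)$ has an $\varepsilon^2$-net in the supremum norm of cardinality $\exp(C\varepsilon^{-2d/r})$ (Kolmogorov and Tikhomirov, 1959). By a union bound, the deviation in (9) is at most $\varepsilon^{1+\gamma}$ for all cubes and all functions
$$\tilde u_1,\qquad\tilde u_1\operatorname{sign}\tilde u_2,\qquad1\{|\tilde u_2|\le\varepsilon^2\}$$
with $\tilde u_1,\tilde u_2$ in the net. If $|u_2-\tilde u_2|\le\varepsilon^2$, their signs can differ only on $\{|\tilde u_2|\le\varepsilon^2\}$, which lies in $\{|u_2|\le2\varepsilon^2\}$. For all $u_1,u_2\in\mathcal F$, the deviation of $u_1$ is therefore $O(\varepsilon^{1+\gamma})$, and that of $u_1\operatorname{sign}u_2$ is
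$$O\big(\varepsilon^{1+\gamma}+|Q\cap\{|u_2|\le2\varepsilon^2\}|\big).$$

On $Q$, the functions $k(x-\cdot)$ and $\nabla k(x-\cdot)$ lie in $e^{-\operatorname{dist}(x,Q)}\mathcal F$, and so do their products with $s(f)$ and $a(f_+)$. Summing over cubes proves (a). It also gives
$$f_+=K[B(S(f)-a(f_+))]+R,$$
where $\|R\|$ obeys the bound in (b). Subtracting (5) and applying Lemma A.1(b) proves (b). The Laplace variance is at most the prior variance, which is $O(\varepsilon^{2+\nu})$. Posterior averaging therefore changes each target by $O(\varepsilon^{2+\nu})$, which is absorbed in $R$.

In the same way, $f_0=K[B(p-\frac12-s(f_0))]+O(\varepsilon^{1+\gamma})$. Let $f^*$ solve $f^*=B(p-\frac12-s(f^*))$ pointwise. It is a fixed smooth function of $\varepsilon x$, so $Kf^*=f^*+O(\varepsilon^2)$. Lemma A.1(b) gives $f_0=f^*+O(\varepsilon^{1+\gamma})$. Finally, $f^*$ has the sign of $p-\frac12$, and $|f^*|\ge c\varepsilon\operatorname{dist}(\cdot,\Gamma_0^\varepsilon)$. This proves (c). ∎

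### A.3 Stability of the flow

Extend the smooth flow to a time $T'>T$. We describe nearby surfaces by their normal height $u$ over $\Gamma^\varepsilon_t$. For $r\in\{0,1,2,3,\frac72\}$, let $[u]_r$ be the $C^r$ seminorm. Sums over $r$ refer to this set.

**Lemma A.4.** *There are $c_0,C>0$, independent of $\varepsilon$, with the following property. Let $1\le n\le\varepsilon^{-2}$, and let the smooth height $u(t_0)$ satisfy*
$$\varepsilon[u]_0+\sum_{r\ge1}n^{(r-1)/2}[u]_r\le c_0.\tag{10}$$
*Then the flow from this surface exists as a normal graph until time $T'/\varepsilon^2$. The difference $w$ of two such solutions satisfies*
$$[w(t)]_r\le C(t-t_0+n)^{-r/2}\sum_{r'}n^{r'/2}[w(t_0)]_{r'}.$$

*Proof.* In the original units, after pulling back to $\Gamma_0$, the height solves
$$u_\tau=A^{ij}\nabla_{ij}u+A^0.$$
The coefficients are smooth functions of time, position, $u$ and $\nabla u$. The equation is uniformly parabolic while $P=u^2+|\nabla u|^2$ is small. Since $u=0$ is a solution, $A^0$ and its derivatives in position are $O(\sqrt P)$.

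Differentiating the equation gives, for some vector field $X$,
$$P_\tau-A^{ij}\nabla_{ij}P-X\cdot\nabla P\le-c|\nabla^2u|^2+C\sqrt P\,|\nabla^2u|+CP\le C'P.$$
By the maximum principle, $P\le Cc_0^2$ up to time $T'$.

Return to units of $\varepsilon$, and put $R=(t-t_0+n)^{1/2}\le C/\varepsilon$. Rescale parabolic cylinders of radius comparable to $R$ to unit size. We apply the Hölder gradient estimate for uniformly parabolic quasilinear equations with bounded gradient, followed by the Schauder estimates (Lieberman, 1996, Chapters XII and IV). We use the interior versions if $t-t_0\ge n$. Otherwise we use the versions up to the initial time, together with (10).

This gives $[u(t)]_r\le CR^{1-r}$ for $r\ge1$, with the corresponding Hölder bounds in time. The solution therefore continues until $T'/\varepsilon^2$.

The difference $w$ solves a linear parabolic equation whose rescaled coefficients are bounded in the parabolic $C^{3/2}$ norm. Before rescaling, its zeroth-order coefficient is $O(\varepsilon^2+\varepsilon/R)$, which has bounded integral in time. The maximum principle gives $[w(t)]_0\le C[w(t_0)]_0$. The Schauder estimates on the same cylinders give the other bounds. ∎

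## Appendix B: Proofs from main text

### Proof of Proposition 3.1

Let $\mathbf f_t$ be the vector of values at the inputs, and set
$$\mathcal E(\mathbf f)=\tfrac12\mathbf f^\top\mathbf K^{-1}\mathbf f+\sum_i\int_0^{f_i}(a-s).$$
The vector $\mathbf f_{t+1}$ minimizes the function obtained by replacing the convex terms $\int_0^{f_i}s$ with their tangents at $\mathbf f_t$. That function majorizes $\mathcal E$ and is strongly convex, so
$$\mathcal E(\mathbf f_{t+1})\le\mathcal E(\mathbf f_t)-\tfrac12(\mathbf f_{t+1}-\mathbf f_t)^\top\mathbf K^{-1}(\mathbf f_{t+1}-\mathbf f_t).$$
The iterates are bounded by (1). Their increments therefore tend to zero, and every limit point solves $\mathbf f=\mathbf K(s-a)(\mathbf f)$.

For the Bernoulli likelihood this forces $\mathbf f=0$. For the continuous Bernoulli likelihood, (3) shows that a nonzero solution has $\mathbf f^\top\mathbf K^{-1}\mathbf f<|\mathbf f|^2/6$, which requires $\lambda_{\max}(\mathbf K)>6$.

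Conversely, if $\lambda_{\max}(\mathbf K)>6$, then $\mathcal E<0$ at small nonzero multiples of a top eigenvector. An orbit started there cannot tend to zero. ∎

### Proof of Lemma 3.2

The subspace $\{\varphi(0)=0\}$ of $\mathcal H$ has reproducing kernel
$$k_0(z,w)=k(z-w)-\frac{k(z)k(w)}{k(0)}=\frac{e^{-(z^2+w^2)/2}}{\sqrt{2\pi}}\,(e^{zw}-1).$$
For $z,w>0$ we have $|e^{zw}-1|+|e^{-zw}-1|=e^{zw}-e^{-zw}$. Hence
$$|k_0(z,w)|+|k_0(z,-w)|=k(z-w)-k(z+w).$$
The right side is the kernel by which $K$ acts on odd functions. With $d\mathfrak m=b\,v(|U|)\,dz$, equation (6) therefore reads
$$\int|k_0(z,w)|\,|U(w)|\,d\mathfrak m(w)=|U(z)|.$$
By Schur's test, $k_0$ defines an operator of norm at most one on $L^2(\mathfrak m)$. For bounded $\psi$ with compact support away from zero, the reproducing property gives
$$\Big|\int\varphi\psi\,d\mathfrak m\Big|^2\le\|\varphi\|_{\mathcal H}^2\iint\psi(z)k_0(z,w)\psi(w)\,d\mathfrak m\,d\mathfrak m\le\|\varphi\|^2_{\mathcal H}\int\psi^2\,d\mathfrak m.$$
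The claim follows by duality. ∎

### Proof of Proposition 3.3

*Existence.* By admissibility there are $\lambda>1$ and $c>0$ with $b\,g(u)\ge\min(\lambda u,c)$ on $(0,b]$. Choose $R$ with $\lambda(1-1/R)\ge1$, and let $\psi$ be the odd function equal to $\min(z/R,1)$ for $z>0$.

On $(0,\infty)$ the function $K\psi$ is increasing and concave, and $K\psi(R)\ge1-1/R$. Thus $K\psi\ge(1-1/R)\psi$ there. For small $\delta$, the map $U\mapsto K[b\operatorname{sign}(z)g(|U|)]$ therefore preserves the set of odd continuous functions with $\delta\psi\le U\le b$ on $(0,\infty)$. The map is continuous and compact for locally uniform convergence, so it has a fixed point.

*Decay.* For distinct $u,\tilde u>0$,
$$\frac{g(u)-g(\tilde u)}{u-\tilde u}=v(u)+\tilde u\,\frac{v(u)-v(\tilde u)}{u-\tilde u}<v(u).\tag{11}$$
Since $v'<0$, the strict inequality also holds in the limit $\tilde u=u$, where it reads $g'<v$.

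For any front, $w=U-u_*\operatorname{sign}z$ satisfies
$$w=K(Vw)+u_*(K-I)\operatorname{sign},$$
where $V$ is $b$ times the difference quotient of $g$ between $u_*$ and $|U|$. By (11), $\sup_{|z|\ge1}V<1$. Move the contribution from $|z|<1$ into the source term, which still decays exponentially. Lemma A.1(b) then gives exponential decay of $w$. Differentiating $U=K(Vw)+u_*K\operatorname{sign}$ gives the decay of the derivatives.

*Uniqueness.* The difference $w$ of two fronts $U,\tilde U$ is odd and square integrable. By (11) it satisfies $w=K(Vw)$ with $V$ bounded and $V<b\,v(|U|)$. Thus $w\in\mathcal H$ and $\|w\|_{\mathcal H}^2=\int Vw^2$. Lemma 3.2 forces $w=0$.

*Smoothness.* Odd functions close to $U$ in $\|\cdot\|$ have the same sign as $U$, and $g$ extends smoothly to $[0,\infty)$. So (6) is a smooth equation near $U$ among odd functions, with linearization $I-Kb\,g'(|U|)$.

On odd $L^2$ functions this operator is a compact perturbation of the invertible operator $I-bg'(u_*)K$. It is injective by the argument for uniqueness, and hence invertible. Lemma A.1(a), applied on the half-line, makes it invertible on odd bounded functions, and therefore on odd bounded Lipschitz functions. The implicit function theorem and uniqueness finish the proof. By (6), all $z$-derivatives of $U$ also depend smoothly on the parameters. ∎

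### Proof of Proposition 3.4

Differentiating (6) gives
$$U'=K\big[b\,U'\mu-b\,a'(U)U'\big].\tag{12}$$
Hence $U'\in\mathcal H$ and $\|U'\|_{\mathcal H}^2=2bMD$, so $D>0$. The bound $D<\frac12$ follows from $a'>0$.

For $E$, we first show that $\log g(u)$ is concave in $\log u$. This property is preserved by products and by multiplication with powers of $u$. It is also preserved by integration from $0$ to $u$, because marginals of log-concave functions are log-concave (Prékopa, 1973). There are three cases.

- For $g=1/(1+e^u)$, the function $ug'/g=-u\sigma(u)$ is decreasing.
- For $g_1$, we have $(ug_1)'=(u-1+e^{-u})/(4\sinh^2(u/2))$. The numerator is a twofold integral of $e^{-u}$. The logarithm of the denominator is convex in $\log u$, since its Taylor coefficients are nonnegative.
- For $g_0$, the function $\mathbb P(Z>r)$ is decreasing and log-concave. After substituting $r=e^{r'}$, the integrand in (3) is jointly log-concave in $(\log u,r')$, and Prékopa's theorem applies.

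Now put $c_*=g(u_*)/[u_*(1-bg'(u_*))]>0$ and
$$\vartheta(u)=\int_u^{u_*}g-c_*u\big(bg(u)-u\big).$$
Then $\vartheta(u_*)=\vartheta'(u_*)=0$. Moreover,
$$\vartheta'/g=-1-c_*b\,(1+ug'/g)+2c_*/v$$
is strictly increasing. Hence $\vartheta(u)>0$ for $u\ne u_*$. Integration by parts gives
$$\tfrac12ME=\int_0^\infty\Big(\int_{U(z)}^{u_*}g\Big)dz>c_*\int_0^\infty U\,(b\alpha-U)\,dz .$$

It remains to see that the last integral is nonnegative. Let $j$ be the integrable function with Fourier transform $(1-e^{-\omega^2/2})/\omega^2\ge0$. Then $b\alpha-U=-b(j*\alpha)''$, and $\alpha'$ is a finite measure. Therefore
$$\int_{\mathbb R}U(b\alpha-U)=b^2\int(k*\alpha')(j*\alpha')\ge0$$
by Plancherel's theorem. The integrand on the left is even, so $E>0$. ∎

### Proof of Proposition 3.5

On functions $e^{i\xi\cdot y}\varphi(z)$, the operator $L$ acts as the one-dimensional operator $L_r$ obtained by replacing $K$ with $rK$, where $r=e^{-|\xi|^2/2}$.

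*Spectrum on $\mathcal H$.* Give $\mathcal H$ the inner product with quadratic form
$$\langle\varphi,\varphi\rangle_r=r^{-1}\|\varphi\|_{\mathcal H}^2+b\int a'(U)\varphi^2.$$
Then $L_r$ is the nonnegative self-adjoint operator that represents $b\int\varphi^2d\mu$. Let
$$\mathcal Q(\varphi)=\langle\varphi,\varphi\rangle_1-b\int\varphi^2d\mu.$$
If $\varphi(0)=0$ and $\varphi\ne0$, then Lemma 3.2 and $g'<v$ give $\mathcal Q(\varphi)>0$. By (12), $L_1U'=U'$. Since $U'(0)>0$, every element of $\mathcal H$ is a multiple of $U'$ plus a function vanishing at zero. So $\mathcal Q\ge0$, and its kernel is spanned by $U'$.

The form $\mathcal Q$ is a compact perturbation of the coercive form $\|\varphi\|_{\mathcal H}^2-bg'(u_*)\int\varphi^2$. Hence the spectrum of $L_1$ lies in $[0,1]$, and $1$ is a simple isolated eigenvalue, with projection $\Pi\varphi=\ell(\varphi)U'$.

For $r<1$ we have $\langle\varphi,\varphi\rangle_r\ge(1+c(r^{-1}-1))\langle\varphi,\varphi\rangle_1$, so the spectral radius is at most $(1+c(r^{-1}-1))^{-1}$. First-order perturbation theory gives the top eigenvalue near $\xi=0$:
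$$1-\frac{\|U'\|_{\mathcal H}^2}{bM}\,\frac{|\xi|^2}2+O(|\xi|^4)=1-D|\xi|^2+O(|\xi|^4).\tag{13}$$

*Spectrum on bounded functions.* We have $L_r=\iota^*\iota$, where $\iota$ is the embedding of $\mathcal H$ into $L^2(b\mu)$. So $L_r$ has the same nonzero spectrum on $L^2(\mu)$, where it acts as $\iota\iota^*$. By Lemma A.1(a), away from this spectrum and zero its resolvent is given by localized kernels, and is bounded on $C_b(\mathbb R)$. The Riesz projection is given by the same kernels on both spaces, so it still has rank one.

As an operator on $C_b(\mathbb R)$, $L_r$ is analytic in $r$ near $[0,1]$, smooth in $(b,\theta)$, and $O(r)$. By compactness, all these bounds are uniform in the parameters.

*Powers.* Near $\xi=0$, split off the top eigenvalue, whose projection is $\Pi+O(|\xi|^2)$. Bound the rest by contour integration. For multi-indices $|i|\le d$ this gives
$$\big\|\partial_\xi^i\big(L_r^m-e^{-mD|\xi|^2}\Pi\big)\big\|_{C_b\to C_b}\le Cm^{(|i|-1)/2}e^{-cm|\xi|^2}+Ce^{-cm-c|\xi|^2}.$$
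The inverse Fourier transform therefore has operator norm at most $Cm^{-d/2}(1+|y|/\sqrt m)^{-d}$. Its integral over $\mathbb R^{d-1}$ is $O(m^{-1/2})$.

This proves the claim in the supremum norm, with $\Psi=e^{mD\Delta_y}\ell(\varphi)$. To include the gradient, use the result for $m-1$ and apply $L$ once more. The operator $L$ is bounded from $\|\cdot\|_\infty$ to $\|\cdot\|$, and $\|L(\Psi U')-\Psi U'\|\le C\|\nabla\Psi\|_\infty$. For $m=1$, take $\Psi=0$. ∎

### Proof of Theorem 4.1

We work on the event of Lemma A.3. For an oriented surface $\Sigma$ with signed distance $\operatorname{sd}_\Sigma$, positive on the side of class one, define
$$F[\Sigma](x)=U_{B(x)}(\operatorname{sd}_\Sigma(x)).$$
We follow the iteration in blocks of steps. During a block, the error relative to $F[\Sigma]$ turns into a shift of the surface. We then move the surface to absorb the shift, and Lemma A.4 controls the sum of these moves.

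#### Step 1: One block

Fix $C_0$. Let $\kappa\ge\varepsilon$ be small, and put
$$n=\lceil\kappa^{-\gamma}\rceil,\qquad\eta=\kappa n^{2/3}.$$
Since $\gamma\le1/5$, both $\kappa^2n^4$ and $\varepsilon^{1+\gamma}$ are $O(\kappa n^{-1/2})$.

Let $(\Sigma_t)_{0\le t\le n}$ solve the flow. Suppose that its reach and its second fundamental form $\mathrm{II}$ satisfy
$$\operatorname{reach}(\Sigma_t)\ge(C_0\kappa)^{-1},\qquad|\nabla\mathrm{II}|\le C_0\kappa n^{-1/2}.\tag{14}$$
Put $e_m=f_{t_0+m}-F[\Sigma_m]$ and assume that $\|e_0\|\le\eta$. For any point $x_0$, use coordinates $(y,z)$ with origin at a nearest point of $\Sigma_0$ and with tangent plane $z=0$. Write $\mathcal B(R)$ for the ball of radius $R$ about $x_0$.

We claim that $\|e_m\|\le C\eta$ for $m\le n$, and that
$$e_n=\Psi(y)U'(z)+O(\eta n^{-1/6})\ \text{ on }\mathcal B(n),\qquad|\Psi|+\sqrt n\,|\nabla\Psi|\le C\eta.\tag{15}$$
Here $U=U_b$, with $b$ specified below. Errors on a ball are measured in the local version of $\|\cdot\|$.

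*Localization.* The operator $L$ is bounded in a supremum norm with weight $e^{-c|x-x_0|}$. We can therefore fix a large constant $\Lambda$ with the following property. A bounded function supported outside $\mathcal B(\Lambda n)$ contributes $O(e^{-n})$ on $\mathcal B(n)$ after at most $n$ applications of $L$.

*The surface in coordinates.* Suppose first that $|x_0|\le4\Lambda n$. Put $b=B(0)$, $q=\nabla B(0)$ and $l(x)=q\cdot x$. Within distance $20\Lambda n$ of the origin, $\Sigma_t$ is a graph $z=h(y,t)$. By (14) and the flow equation,
$$|h|\le C\kappa n^2,\quad|\nabla h|\le C\kappa n,\quad|\nabla^2h|\le C\kappa,\quad|\nabla^3h|+|\nabla h_t|\le C\kappa n^{-1/2}.$$
Freezing the coefficients in (8) gives $h_t=D\Delta h-Eq_z/b+O(\kappa^2n)$. Interpolating between the last two bounds shows that $\nabla^2h$ changes by $O(\kappa n^{-1/2})$ in unit time. Hence
$$h(\cdot,m+1)-h(\cdot,m)=D\Delta h(\cdot,m)-Eq_z/b+O(\kappa n^{-1/2}).\tag{16}$$
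The gradient of the error in (16) obeys the same bound.

We also have $\operatorname{sd}_{\Sigma_m}=z-h+O(\kappa^2n^3)$. Taylor expansion gives, on $\mathcal B(3\Lambda n)$,
$$F[\Sigma_m]=U+\chi_m+O(\kappa^2n^4),\qquad\chi_m=-h(y,m)\,U'(z)+l(x)\,\partial_bU(z).\tag{17}$$
We cut $h$ off smoothly between $|y|=8\Lambda n$ and $|y|=10\Lambda n$, which preserves its spatial derivative bounds.

If instead $|x_0|>4\Lambda n$, put $b=B(x_0)$, $q=\nabla B(x_0)$, $l(x)=q\cdot(x-x_0)$ and $h=-tEq_z/b$. Then (16) is exact. Equation (17) still holds, because on $\mathcal B(3\Lambda n)$ the front is exponentially close to its limit.

*The residual.* The kernel of $G$ is localized and invariant under isometries in $y$. Taylor expansion of $h$ therefore gives
$$L(hU')=hU'+\Delta h\;w_1(z)+O(\kappa n^{-1/2})$$
for a function $w_1$ with $\|w_1\|\le C$. Testing the same expansion on $\cos(\xi\cdot y)$ and comparing with (13) gives $\ell(w_1)=D$.

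Differentiating (6) in $b$ gives $\partial_bU=L\partial_bU+G\alpha$. By the symmetry in $y$, it follows that
$$L(l\,\partial_bU)+G(l\alpha)=l\,\partial_bU+q_zw_2(z),\qquad w_2=(L-I)(z\,\partial_bU)+G(z\alpha).$$
The function $w_2$ is the commutator of $G$ with $z$, applied to $b\,\partial_bU\,\mu+\alpha$, so $\|w_2\|\le C$. Since $G$ is symmetric and $bG(U'\mu)=U'$, we have $\ell\circ L=\ell$ and
$$\ell(w_2)=\frac1{bM}\int z\alpha U'\,dz=E/b.$$
Combining these identities with (16) yields
$$L\chi_m+G(l\alpha)-\chi_{m+1}=R_m+O(\kappa n^{-1/2}),$$
where
$$R_m=-\Delta h(y,m)\,(w_1-DU')+q_z\,(w_2-EU'/b).$$
Thus $\|R_m\|\le C\kappa$, and $\ell(R_m(y,\cdot))=0$ for every $y$. This cancellation is what determines the flow (8).

*Iteration.* Suppose inductively that $\|e_j\|\le\kappa n^2$ for $j<m$. Then $f_{t_0+j}$ is close to a front in $\|\cdot\|$ near every point. Its $z$-derivative is bounded below wherever it is small, so the set in Lemma A.3(b) has measure $O(\varepsilon^2)$.

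Cut off $f_{t_0+j}-U$ and $B-b$ at the edge of $\mathcal B(3\Lambda n)$. By Lemma A.2(a), this has an exponentially small effect on $\mathcal B(2\Lambda n)$. Lemmas A.2(b) and A.3(b) now give
$$e_{j+1}=Le_j+R_j+O(\kappa n^{-1/2})\quad\text{on }\mathcal B(2\Lambda n).$$
Outside this ball the error term is bounded, and its contribution on $\mathcal B(n)$ is negligible by the choice of $\Lambda$.

By Proposition 3.5, the powers of $L$ are uniformly bounded and $\|L^iR_j\|\le C\kappa(1+i)^{-1/2}$. Summing the recursion gives
$$e_m=L^me_0+O(\kappa\sqrt n)\quad\text{on }\mathcal B(n).$$
Since $x_0$ was arbitrary, $\|e_m\|\le C\eta\le\kappa n^2$, which closes the induction. Applying Proposition 3.5 to $L^ne_0$ proves (15).

#### Step 2: Absorbing the shift

Suppose also that $\Sigma_n$ has height $u$ over a surface $\Gamma_t^\varepsilon$. In this step, $o(1)$ refers to the limit in which $\kappa$ and $\varepsilon[u]_0+[u]_1$ tend to zero.

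Consider the function $-e_n(x)/U_{B(x)}'(0)$ on $\Sigma_n$, and regard it as a function on $\Gamma^\varepsilon_t$. Let $\psi$ be its smooth local average at scale $\delta\sqrt n$, where $\delta$ is a small constant. Then
$$[\psi]_r\le C_\delta\,\eta\,n^{-r/2}.\tag{18}$$
Let $\tilde\Sigma$ have height $u+\psi$. Its curvature differs from that of $\Sigma_n$ by $o(\kappa)$.

Take $x_0$ within distance $n/4$ of $\Sigma_0$. By (15), $\psi=-\Psi+O(\delta\eta)+o(\eta)$ near $y=0$. There the normal of $\Gamma_t^\varepsilon$ makes an angle $o(1)$ with the $z$-axis. So $\tilde\Sigma$ is a graph $z=\tilde h(y)$ with
$$\tilde h-h(\cdot,n)=-\Psi+O(\delta\eta)+o(\eta).$$
The gradients of $\tilde h-h(\cdot,n)$ and of $\Psi$ are $o(\eta)$, by (18) and (15). The expansion (17) applies to both surfaces, and shows that near $x_0$
$$F[\tilde\Sigma]-F[\Sigma_n]=\Psi U'+O(\delta\eta)+o(\eta).$$
At all other points $x_0$, both $F[\tilde\Sigma]-F[\Sigma_n]$ and $\Psi U'$ are exponentially small.

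The constant in $O(\delta\eta)$ does not depend on $\delta$. We can therefore fix $\delta$ so that (15) gives
$$\|f_{t_0+n}-F[\tilde\Sigma]\|\le\eta/2.\tag{19}$$

#### Step 3: All blocks

Let $m_0$ be a large constant. Set $t_0=0$ and
$$\kappa_j=\varepsilon+\frac1{t_j+m_0},\qquad n_j=\lceil\kappa_j^{-\gamma}\rceil,\qquad\eta_j=\kappa_jn_j^{2/3},\qquad t_{j+1}=t_j+n_j.$$
In this step $o(1)$ refers to $m_0\to\infty$ and $\varepsilon\to0$, with $m_0\le\varepsilon^{-1}$, uniformly in $j$. Consecutive terms of $\kappa_j$, $n_j$ and $\eta_j$ have ratio $1+o(1)$.

Assume for now that the iteration starts from a model $f_0$ of the form (1) with
$$\|f_0-F[\Gamma_0^\varepsilon]\|\le1/m_0\le\eta_0.\tag{20}$$
We construct heights $u_j(t)$, $t\ge t_j$, that solve the flow. Start with $u_0=0$. Given $u_j$, apply Steps 1 and 2 on $[t_j,t_{j+1}]$, and let $u_{j+1}$ start from $u_j(t_{j+1})+\psi$. By (19), the next block begins with error at most $\eta_{j+1}$.

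We must check the geometric hypotheses inductively. Suppose that they have held so far. Apply Lemma A.4 and (18) to each difference in $u_j=\sum_{i=1}^j(u_i-u_{i-1})$. For $t\in[t_j,t_{j+1}]$ this gives
$$[u_j(t)]_r\le C\sum_{i=1}^j\eta_i\,(t-t_i+n_i)^{-r/2}.\tag{21}$$
Write $\bar t=t+m_0$, $\kappa=\kappa_j$ and $n=n_j$. Since $\bar t\le C\varepsilon^{-2}$, we have $\kappa\sqrt{\bar t}\le C$. Comparing the sum with an integral gives
$$\sum_{i=1}^j\eta_i\le C\sum_{i=1}^j\kappa_i^{1+\gamma/3}n_i\le C\big(\varepsilon^{1+\gamma/3}\,\bar t+m_0^{-\gamma/3}\big)=o(1)\,\kappa\bar t.\tag{22}$$

The terms of (21) with $t_i+m_0\le\bar t/2$ therefore contribute $o(1)\,\kappa\,\bar t^{\,1-r/2}$. In the remaining terms, $\kappa_i$ and $n_i$ are comparable to $\kappa$ and $n$. They contribute at most
$$C\kappa n^{-1/3}\times\begin{cases}\sqrt{\bar t},&r=1,\\ \log\bar t,&r=2,\\ n^{1-r/2},&r>2.\end{cases}$$
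Since $n\le\bar t\le C\kappa^{-2}$, we conclude that
$$\varepsilon[u_j]_0\le C\varepsilon^{\gamma/3},\qquad[u_j]_1=o(1),\qquad[u_j]_r=o(1)\,\kappa\,n^{1-r/2}\quad(r\ge2).\tag{23}$$
By (18), bounds of the same form hold after adding the next $\psi$.

These bounds imply (10) and the hypothesis of Step 2. They also imply (14), with $C_0$ depending only on the reference flow. Indeed, the graph has curvature $O(\varepsilon+[u_j]_2)$ and curvature gradient $O(\kappa^2+[u_j]_3)$, and it is a single sheet of small slope in balls of radius $c/\varepsilon$.

The constants are chosen in the order $C_0,\Lambda,\delta,m_0$, and then $\varepsilon$ is taken small. The induction thus continues until time $T/\varepsilon^2$.

During block $j$ we have $\|f_t-F[\Sigma]\|\le C\eta_j$, where $\Sigma$ is the graph of $u_j(t)$. As $C\eta_j$ is small, $f_t$ has the sign of $\operatorname{sd}_\Sigma$ wherever $|\operatorname{sd}_\Sigma|\ge1$. It therefore has a zero within distance one of each point of $\Sigma$, and no zeros farther from $\Sigma$. In the original units, the first bound in (23) gives assertions 1 and 2. Finally, $\eta_j\to0$ when $t\sim\tau/\varepsilon^2$ with $\tau>0$, which gives the limit of $|f_t(x)|$.

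#### Step 4: The warm-up

It remains to show that the actual iteration reaches (20).

For constant $b$, consider the flat orbit defined by $\Theta_0(z)=z$ and $\Theta_t=\mathcal T_b\Theta_{t-1}$, with parameter $\theta_t$. Let $\varphi_t$ be the difference between $\Theta_t$ and the front for $(b,\theta_t)$. The first step uses only the sign of $\Theta_0$, so $\varphi_1=0$. By Lemma A.2(b) and Proposition 3.3,
$$\varphi_{t+1}=L\varphi_t+O(\|\varphi_t\|^2+1/J),$$
where $L$ is taken at $\theta_{t+1}$.

Each $\varphi_t$ is odd, so $\ell(\varphi_t)=0$. By Proposition 3.5, there is a fixed $m$ such that $L^m$ has norm at most $\frac14$ on odd functions. During $m$ steps, $L$ changes by $O(1/J)$. Hence
$$\|\varphi_{t+m}\|\le\tfrac14\|\varphi_t\|+C(\|\varphi_t\|^2+1/J).$$
For large $J$, it follows that $\|\varphi_t\|\le C/J$ for all $t\ge1$.

Now fix $J$. For any $x_0$, take $b=B(x_0)$ and coordinates at a nearest point of $\Gamma_0^\varepsilon$. We claim that, for each fixed $t\ge1$ and $R$, the difference $f_t-\Theta_t(z)$ tends to zero in $\|\cdot\|$ on $\mathcal B(R)$, uniformly in $x_0$.

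For $t=1$, Lemma A.3(c) shows that $\operatorname{sign}f_0=\operatorname{sign}z$ and $|f_0|>2\varepsilon^2$ on any fixed ball, outside a set of measure $o(1)$. Lemmas A.3(b) and A.2(a) then give the claim. The same two lemmas give the induction step, because $|\Theta_t(z)|\ge c\min(|z|,1)$.

Likewise, $F[\Gamma_0^\varepsilon]-U_b(z)\to0$ on $\mathcal B(R)$, uniformly in $x_0$. Thus
$$\|f_{J+1}-F[\Gamma_0^\varepsilon]\|\le C/J+o(1).$$
For $J\ge2Cm_0$ and small $\varepsilon$, the model $f_{J+1}$ satisfies (20), and Step 3 applies from there. The shift of $J+1$ steps moves $\Gamma_{\varepsilon^2t}$ by only $O(\varepsilon^2)$. For $t\le J$, assertions 1 and 2 follow from Lemma A.3(c) and the approximation by $\Theta_t$. ∎

### Proof of Corollary 4.2

We return to the original units. By the definition of $W$, we have $\nabla\log W(\beta\rho)=(E/D)\nabla\log\rho$. The first variation formula gives
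$$\frac d{d\tau}\int_{\Gamma_\tau}W=-\int_{\Gamma_\tau}W\,\big(\mathbf H-(\nabla\log W)^\perp\big)\cdot\mathbf V=-\int_{\Gamma_\tau}\frac WD\,|\mathbf V|^2.$$

The excess risk of a classifier is the integral of $|2p-1|\rho$ over the set where it disagrees with the Bayes rule. Its convergence therefore follows from Theorem 4.1.

For small $\tau$, the set $\Omega_\tau\triangle\Omega_0$ is a layer over $\Gamma_0$ of thickness $\tau|\mathbf V|+O(\tau^2)$. At normal distance $z$ from $\Gamma_0$, we have $|2p-1|=2|\nabla p|\,|z|+O(z^2)$. Integrating across the layer gives the expansion. ∎
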